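\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{\bf Singletons and Pairs Determine a Hierarchical Mixture of Finite Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian mixture model for grouped data clusters the observations through the partition law of its prior. Colombi, Argiento, Camerlenghi and Paci computed this law for vectors of normalized finite point processes whose weights are independent across groups. We extend their formula to arbitrarily dependent weights and prove a strong converse. If the number of components is unbounded, the probabilities of the partitions made only of singletons and pairs determine both its law and the joint law of the weights, up to one scale factor per group. The only further assumption is that the number of components has an exponential moment or that the weights of one group have a finite mean. Singletons alone are not enough, and with a bounded number of components even the whole partition law is not enough. Singletons and pairs also determine every normalized homogeneous completely random vector, with no moment assumption.
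\end{abstract}

\noindent{\it Keywords:} Completely random vector, Identifiability, Partial exchangeability, Random partition, Vector of finite Dirichlet processes.

\section{Introduction}

Observations collected in $d$ related groups are often described by mixtures with common components and group-specific weights, as in the hierarchical Dirichlet process \citep{teh}. The prior governs the clustering of such data through its partially exchangeable partition probability function (pEPPF). Two questions then arise: how to compute the pEPPF from the prior, and how much of the prior is fixed once some partition probabilities are given.

\citet{hmfm} answered the first question for the Vector of Normalized Independent Finite Point Processes (Vec-NIFPP). This family carries the construction of \citet{argiento} to grouped data. It underlies the Hierarchical Mixture of Finite Mixtures (HMFM), a multi-group version of the model of \citet{miller}. Their Theorem~1 expresses the pEPPF through the law $q$ of the number of components and the law $H$ of the unnormalized weights, and their Theorem~3 gives the matching posterior. Both require $H$ to be a product of densities. Since then, \citet{species} have derived species discovery laws for two groups with gamma weights. \citet{mssp} have placed the model among the multivariate species sampling processes, whose normalized weights are characterized by the whole pEPPF. \citet{tables} have obtained the posterior of general normalized completely random vectors.

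Less is known about the second question. For one group and Poisson weights, the law of the normalized jumps determines the L\'evy measure up to scale; see \citet[Lemma~7.5]{pitmanyor} and \citet[Section~4.1]{pitman}. \citet{merging} study the same problem for completely random measures that need not be homogeneous. Recovering a distribution from the ratios in a finite sample is also classical \citep{kotlarski,klr}. These results start from the law of the normalized weights. Since the weights are limiting cluster frequencies, this amounts to using clusters of arbitrarily large size.

We show that clusters of size at most two suffice. Our main theorem gives the pEPPF for an arbitrary law $H$ on $(0,\infty)^d$. It then states that, for unbounded $q$ and under a mild moment condition, the values on partitions into singletons and pairs determine $q$ and determine $H$ up to scale. Neither law is assumed to be parametric. We also prove that the bound two cannot be lowered, that unboundedness cannot be dropped, and that the same conclusion holds for normalized completely random vectors. The extension of the formula follows from the usual augmentation of \citet{jlp}. The substance of the paper is the converse, which to our knowledge is new even for $d=1$.

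Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states the distributional results. Section~\ref{sec:hmfm} specializes them to the HMFM and to compound weights. Open questions are collected in Section~\ref{sec:discussion}. All proofs are in the Supplementary materials.

\section{Hierarchical mixtures with dependent weights}\label{sec:model}

Let $M$ have law $q$ on $\{1,2,\dots\}$. Let $S_m=(S_{1,m},\dots,S_{d,m})$, $m\ge1$, be i.i.d.\ from a probability measure $H$ on $(0,\infty)^d$, and let $\tau_m$, $m\ge 1$, be i.i.d.\ from a diffuse law $P_0$ on a Polish space. These three ingredients are independent. Set
\begin{equation}\label{eq:model}
\mu_j=\sum_{m=1}^M S_{j,m}\delta_{\tau_m},\qquad T_j=\sum_{m=1}^M S_{j,m},\qquad P_j=\frac{\mu_j}{T_j},\qquad j=1,\dots,d .
\end{equation}
We keep the name Vec-NIFPP$(q,H,P_0)$ for the law of $(P_1,\dots,P_d)$, although $H$ need not be a product or have a density.

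Write $S$ for a generic vector with law $H$, and $S^{(j)}$ for its coordinates. A \emph{rescaling} of $H$ is the law of $(b_1S^{(1)},\dots,b_dS^{(d)})$ for constants $b_j>0$. Rescaling does not change $(P_1,\dots,P_d)$, so $H$ can at best be recovered up to rescaling.

\subsection{Clustering}

Given $(P_1,\dots,P_d)$, draw $\theta_{j,1},\dots,\theta_{j,n_j}$ from $P_j$, independently within and across groups. Some sample sizes may be zero. Ties split the pooled sample into $K$ global clusters, with distinct values $\theta^{**}_1,\dots,\theta^{**}_K$. The \emph{type} of cluster $k$ is the vector $a_k=(n_{1,k},\dots,n_{d,k})$ of its counts in the $d$ groups, and its size is $|a_k|=\sum_j n_{j,k}$. The pEPPF $\Pi(a_1,\dots,a_K)$ is the probability of any given partition with these types.

A \emph{singleton--pair partition} is one with $|a_k|\le2$ for all $k$. A pair may lie within one group or join two groups. Such partitions carry only a small part of the pEPPF. For $d=1$ they give $O(n^2)$ values up to sample size $n$, whereas the EPPF has one value for each integer partition.

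\section{Distributional results}\label{sec:results}

For $u\in(0,\infty)^d$ and a type $a$, define
\[
G(z)=\E[z^M],\qquad L(u)=\E[e^{-u\cdot S}],\qquad \kappa(u,a)=\E[S^ae^{-u\cdot S}],
\]
where $s^a=\prod_j s_j^{a_j}$. We shall use the condition
\begin{equation}\tag{A}\label{A}
\E[z^M]<\infty\ \text{ for some } z>1,\qquad\text{or}\qquad \E[S^{(j)}]<\infty\ \text{ for some } j .
\end{equation}
It holds for every $H$ if $M-1$ is Poisson or negative binomial. It holds for every $q$ if one group has, for instance, gamma, inverse Gaussian or log-normal weights.

\begin{theorem}[pEPPF and its inversion]\label{thm:main}
Let $\Pi$ and $\tilde\Pi$ be the pEPPFs of model \eqref{eq:model} with parameters $(q,H)$ and $(\tilde q,\tilde H)$.
\begin{itemize}
\item[(i)] If all $n_j\ge1$, then
\begin{equation}\label{eq:peppf}
\Pi(a_1,\dots,a_K)=\int_{(0,\infty)^d}G^{(K)}(L(u))\prod_{k=1}^K\kappa(u,a_k)\prod_{j=1}^d\frac{u_j^{n_j-1}}{\Gamma(n_j)}\,\dd u .
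\end{equation}
Groups with $n_j=0$ are removed by passing to a marginal of $H$.
\item[(ii)] Suppose that $q$ has unbounded support and that both models satisfy \eqref{A}. Then $\Pi$ and $\tilde\Pi$ agree on all singleton--pair partitions if and only if $\tilde q=q$ and $\tilde H$ is a rescaling of $H$.
\item[(iii)] Suppose only that $q$ has unbounded support. Then $\Pi$ and $\tilde\Pi$ agree on all partitions if and only if $\tilde q=q$ and $\tilde H$ is a rescaling of $H$.
\end{itemize}
\end{theorem}

When $H$ is a product, $L$ and $\kappa$ factorize over the groups and $G^{(K)}(L(u))$ is the function $\Psi(K,u)$ of \citet{hmfm}. Part (i) is then their Theorem~1.

The number two in part (ii) has a geometric reason. In the coordinates $t=\log u$, singletons contribute first derivatives of $L$ to \eqref{eq:peppf}, and pairs contribute second derivatives. The point $t$ is integrated out. However, an analytic function with nondegenerate Hessian is determined, up to a translation and an additive constant, once its Hessian is known as a function of its gradient. We extract this relation from the growth of \eqref{eq:peppf} as $K\to\infty$, without knowing $G$. A separate argument then recovers $G$.

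The next result shows that part (ii) is sharp in two respects.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(i)] For every $d$ and every $q$ with bounded support, there are products of densities $H$ and $\tilde H$, not rescalings of each other, such that $(q,H)$ and $(q,\tilde H)$ have the same pEPPF.
\item[(ii)] Let $d=1$. For any two laws $H$ and $\tilde H$ there are $q$ and $\tilde q$, with full support and all exponential moments finite, such that $(q,H)$ and $(\tilde q,\tilde H)$ give the same probability to every partition into singletons.
\end{itemize}
\end{theorem}

Part (ii) yields examples for every $d$ by taking $S^{(1)}=\dots=S^{(d)}$. It contrasts with Gibbs partitions of a fixed index, where the recursion of \citet{gnedin} recovers the EPPF from singletons alone.

The posterior representation also survives dependence. Let all $n_j\ge1$. Given all other variables, let $U_1,\dots,U_d$ be independent, with $U_j$ gamma distributed with shape $n_j$ and rate $T_j$.

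\begin{theorem}[Posterior representation]\label{thm:post}
Given the sample and $U=u$, the vector $(\mu_1,\dots,\mu_d)$ is distributed as $\sum_{k=1}^KS^*_k\delta_{\theta_k^{**}}+\mu^*$, where $S_1^*,\dots,S_K^*,\mu^*$ are independent and
\begin{itemize}
\item[(i)] $S_k^*$ has law $s^{a_k}e^{-u\cdot s}H(\dd s)/\kappa(u,a_k)$;
\item[(ii)] $\mu^*$ is an unnormalized vector as in \eqref{eq:model}, with weight law $e^{-u\cdot s}H(\dd s)/L(u)$ and with $m\ge0$ components with probability proportional to $q(m+K)L(u)^m(m+K)!/m!$.
\end{itemize}
\end{theorem}

Finally, we allow infinitely many components. Let $\nu$ be a measure on $[0,\infty)^d\setminus\{0\}$ such that $\int\min(1,|s|)\,\nu(\dd s)<\infty$ and $\nu(s_j>0)=\infty$ for each $j$. In \eqref{eq:model}, replace $S_1,\dots,S_M$ by the points of a Poisson process with intensity $\nu$. The result is the \emph{normalized homogeneous completely random vector} with L\'evy measure $\nu$. Examples include normalized compound random measures \citep{griffin} and the hierarchical vectors of \citet{tables}. Weights may now vanish in some groups.

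\begin{theorem}[Infinitely many components]\label{thm:crv}
Two normalized homogeneous completely random vectors give the same probability to every singleton--pair partition if and only if one L\'evy measure is the image of the other under $s\mapsto(b_1s_1,\dots,b_ds_d)$, for some constants $b_j>0$.
\end{theorem}

For $d=1$, this reaches the conclusion of \citet[Lemma~7.5]{pitmanyor} from clusters of size at most two.

\section{Properties of the HMFM model}\label{sec:hmfm}

\subsection{Gamma and compound weights}

The HMFM uses the Vector of Finite Dirichlet Processes (Vec-FDP). Here $M-1$ is Poisson with mean $\Lambda>0$, and the weights are independent variables $Y_j\sim\operatorname{Gamma}(\gamma_j,1)$. \citet{hmfm} propose, as future work, to multiply the weights of each component by a factor common to all groups. Accordingly, let $S^{(j)}=\zeta Y_j$ with $\zeta>0$ independent of the $Y_j$. Theorems~\ref{thm:main} and~\ref{thm:post} apply with
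\[
\kappa(u,a)=\E\Big[\zeta^{|a|}\prod_{j=1}^d\frac{\Gamma(\gamma_j+a_j)}{\Gamma(\gamma_j)(1+u_j\zeta)^{\gamma_j+a_j}}\Big],\qquad L(u)=\kappa(u,0).
\]

\begin{corollary}\label{cor:hmfm}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that a model \eqref{eq:model} satisfies \eqref{A} and has the singleton--pair probabilities of the Vec-FDP with parameters $(\Lambda,\gamma_1,\dots,\gamma_d)$. Then $M-1$ is Poisson with mean $\Lambda$, and the weights are independent across groups and gamma distributed with shapes $\gamma_j$.
\item[(ii)] Within the compound family with $d\ge2$, the singleton--pair probabilities determine $\Lambda$, all the $\gamma_j$, and the law of $\zeta$ up to scale.
\end{itemize}
\end{corollary}

\subsection{Predictive distribution and franchise metaphor}

Regard groups as restaurants, observations as customers and clusters as dishes. Consider only the states in which no dish has more than two customers in the whole franchise. In these states, record the probability that the next customer of each restaurant orders a new dish, and the probability that this customer joins a given dish ordered just once. Every singleton--pair probability is a product of such numbers. Under the assumptions of Theorem~\ref{thm:main}(ii), they therefore fix the prediction rule in every state, including the reinforcement of popular dishes.

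\section{Discussion}\label{sec:discussion}

We have extended the pEPPF of \citet{hmfm} to dependent weights and shown that its values on singletons and pairs already identify the prior. The result concerns exact probabilities at all sample sizes. It does not say that $(q,H)$ can be estimated from one realization of the array.

Some questions remain open. We do not know whether \eqref{A} can be removed from Theorem~\ref{thm:main}(ii). When it fails, we have only part (iii). Theorems~\ref{thm:main} and~\ref{thm:crv} each work within their own class, and we have not shown that singletons and pairs separate the two classes. Finally, the proofs rely on analytic continuation and give no rate of stability, which would be useful for prior elicitation.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
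\begin{center}\LARGE Supplementary materials\end{center}

\section{Analytic preliminaries}

A \emph{form} is a real homogeneous polynomial. ``Null'' and ``almost every'' refer to Lebesgue measure. Positive constants $C$ may change from line to line. We often use that a nonzero real-analytic function on a connected open set has a null zero set.

\subsection{Gradients and Hessians}

The first lemma rests on a classical observation about degenerate gradient maps \citep{hartman}.

\begin{lemma}\label{lem:hess}
Let $f$ be real-analytic on $\R^d$, and suppose that $\nabla f$ is not constant on any line. Then $\{\det\nabla^2f=0\}$ is null.
\end{lemma}

\begin{proof}
Otherwise the determinant vanishes identically, so the maximal rank $r$ of $\nabla^2f$ is less than $d$. By the constant rank theorem, $\nabla f$ maps some open set onto an $r$-dimensional submanifold, with connected fibres of dimension $d-r$. Along a fibre, the range of $\nabla^2f$ is the tangent space of the submanifold at one fixed point. Since $\nabla^2f$ is symmetric, its kernel is also constant along the fibre. This kernel is the tangent space of the fibre, so the fibre contains a segment. By analyticity, $\nabla f$ is constant on the line through that segment.
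\end{proof}

\begin{lemma}\label{lem:rigid}
Let $f,\tilde f$ be real-analytic on $\R^d$, and let $E\subset\{\det\nabla^2f\ne0\}$ be non-null. Suppose that each $t\in E$ is assigned a point $t'$ with $\nabla f(t)=\nabla\tilde f(t')$ and $\nabla^2f(t)=\nabla^2\tilde f(t')$. Then $\nabla f=\nabla\tilde f(\cdot+b)$ on $\R^d$, where $b=t'-t$ for some $t\in E$.
\end{lemma}

\begin{proof}
Consider pairs of rational balls $V,V'$ on which $\nabla f$ and $\nabla\tilde f$, respectively, are diffeomorphisms onto their images, together with a connected component $O$ of $\nabla f(V)\cap\nabla\tilde f(V')$. There are countably many such triples. By the inverse function theorem, for one of them the set
\[
E_0=\{t\in E\cap V:\ t'\in V',\ \nabla f(t)\in O\}
\]
is non-null. The two inverse maps are analytic on $O$. Their Jacobians are the inverse Hessians, so they agree on the non-null set $\nabla f(E_0)$, and hence on $O$. Thus the inverses differ by a constant $b$, which equals $t'-t$ on $E_0$. This gives the identity on an open set, and analyticity extends it to $\R^d$.
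\end{proof}

\subsection{Logarithmic coordinates}\label{sec:log}

From now on $u_j=e^{t_j}$, and $L$ is regarded as a function of $t\in\R^d$. Put $x_a(t)=u^a\kappa(u,a)$. These functions are positive and real-analytic. Let $\mathcal A$ be the set of types of size one or two, and let $X=(x_a)_{a\in\mathcal A}$. For $z\in\R^{\mathcal A}$, write $z_1=(z_{e_j})_j$ for the vector of singleton coordinates and $z_2=(z_{e_j+e_l})_{j,l}$ for the matrix of pair coordinates. On the positive orthant, $|z|=\sum_a z_a$ is a linear form. Differentiation and the identity $\sum_{a\ne0}x_a/a!=1-L$ give
\begin{equation}\label{eq:X}
-\nabla L=X_1,\qquad-\nabla^2L=\diag(X_1)-X_2,\qquad|X|\le2(1-L).
\end{equation}

We shall normalize $X$ as $Z=X/W$, where $W=c_0-\eps L$. Here $\eps\in\{-1,0,1\}$ and $c_0>0$, with $c_0\ge1$ if $\eps=1$. We call $W=1-L$ the \emph{critical} case. Let $f=\eps\log W$ if $\eps\ne0$, and $f=-L/c_0$ if $\eps=0$. Then
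\begin{equation}\label{eq:Z}
\nabla f=Z_1,\qquad\nabla^2f=\diag(Z_1)-Z_2-\eps Z_1Z_1^{\top}.
\end{equation}
By \eqref{eq:X}, $Z$ is bounded. If $\max_jt_j\to+\infty$, bounded convergence gives $X\to0$ and $W\to c_0$, so $Z\to0$. This happens along one direction of every line, while $Z_1>0$. Hence Lemma~\ref{lem:hess} applies to $f$.

Suppose further that $W$ is not critical, or that $\E[S^{(i)}]<\infty$ for some $i$. Then
\begin{equation}\label{eq:proper}
\min_{a\in\mathcal A}Z_a(t)\to0\qquad\text{as }\|t\|\to\infty .
\end{equation}
To see this, pass to subsequences. The case $u_j\to\infty$ was just treated. If $u_j\to0$, then $x_{e_j}\to0$, which suffices unless $W\to0$. The latter requires that $W$ be critical and $u\to0$. In that case, with $s=S^{(i)}$,
\[
Z_{2e_i}\le\frac{\E[(u_is)^2e^{-u_is}]}{\E[1-e^{-u_is}]}\to0,
\]
because the numerator is $o(u_i)$ and the denominator is asymptotic to $u_i\E[s]$.

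\begin{lemma}\label{lem:cone}
The vectors $X,\partial_1X,\dots,\partial_dX$ are linearly independent at almost every $t$.
\end{lemma}

\begin{proof}
Otherwise they are dependent everywhere. Take $f=-L$ and a ball on which $\nabla^2f$ is invertible. There the $\partial_jX$ are independent, so $X=\sum_lv_l\partial_lX$ for an analytic vector field $v$. By \eqref{eq:X},
\[
\nabla f=(\nabla^2f)v,\qquad\nabla^2f=\sum_lv_l\,\partial_l\nabla^2f .
\]
Differentiating the first identity and subtracting the second gives $(\nabla^2f)Dv=0$. So $v$ is constant, and $X(t+sv)=e^sX(t)$ for small $s$. By analyticity this holds for all real $s$, which contradicts the boundedness of $X$.
\end{proof}

\section{Proofs of the main results}

\subsection{Proofs of Theorem \ref{thm:main}(i), (iii) and Theorem \ref{thm:post}}

Given $M=K+m$, there are $(K+m)!/m!$ ways to assign distinct components to the $K$ clusters. Each has probability $\prod_ks_k^{a_k}/\prod_jT_j^{n_j}$, where $s_k$ is the weight vector assigned to cluster $k$. List the assigned components first. The density of $U$ cancels the factors $T_j^{n_j}$, so the joint law of the partition, $m$, $U$, the weights and the atoms is
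\[
q(K+m)\frac{(K+m)!}{m!}\prod_{j=1}^d\frac{u_j^{n_j-1}\dd u_j}{\Gamma(n_j)}\prod_{k=1}^Ks_k^{a_k}\prod_{k=1}^{K+m}e^{-u\cdot s_k}H(\dd s_k)P_0(\dd\tau_k).
\]
Conditioning on the partition, $U$ and $\tau_1,\dots,\tau_K$ gives Theorem~\ref{thm:post}. Integrating and summing over $m$ gives \eqref{eq:peppf}, which we rewrite as
\begin{equation}\label{eq:logpeppf}
\Pi(a_1,\dots,a_K)\prod_j\Gamma(n_j)=\int_{\R^d}G^{(K)}(L)\prod_kx_{a_k}\,\dd t .
\end{equation}
The computation allows $q(0)>0$ if the partition event is taken to include $M\ge1$. Applying it to the generating function $G(1-\delta+\delta z)$ shows that, whenever all $n_j\ge1$,
\begin{equation}\label{eq:thin}
\int_{\R^d}G^{(K)}\big(1-\delta(1-L)\big)\prod_kx_{a_k}\,\dd t<\infty,\qquad0<\delta\le1 .
\end{equation}

The ``if'' statements in parts (ii) and (iii) are immediate. For the converse in (iii), the pEPPF determines the law of the partition of the infinite array. Hence it determines the law of the multiset of limiting frequency vectors $(S_{j,m}/T_j)_j$, $m\le M$. This multiset has $M$ elements, so $\tilde q=q$. Condition on $M=m$ and list the elements in uniformly random order. This yields the law of the coordinatewise ratios $(S_2/S_1,\dots,S_m/S_1)$. Since $m$ can be arbitrarily large, the sequence $(S_m/S_1)_{m\ge2}$ has the same law in both models. Its empirical measures converge almost surely to a random rescaling of $H$ in the first model, and of $\tilde H$ in the second. The two sets of rescalings are $\sigma$-compact, hence Borel, and both have probability one under the law of the limit. So they intersect. \qed

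\subsection{Proof of Theorem \ref{thm:main}(ii): the law of the weights}

Assume that the singleton--pair probabilities agree. Tildes refer to the second model. Let $\omega(\dd t)=\prod_jx_{e_j}(t)\,\dd t$. Its total mass is at most one, because $x_{e_j}\le\E[u_jS^{(j)}e^{-u_jS^{(j)}}]$ and this bound integrates to one in $t_j$. For a form $F$ of degree $K$ on $\R^{\mathcal A}$, set
\[
\mathcal I(F)=\int G^{(K+d)}(L)\,F(X)\,\dd\omega .
\]
If $F$ is a monomial, this is \eqref{eq:logpeppf} for $K$ clusters of size at most two and one further singleton in each group. Hence $\mathcal I=\tilde{\mathcal I}$.

Let $R\in[1,\infty]$ be the radius of convergence of $G$. In this subsection we take $W=R-L$ if $R<\infty$, and $W=\sup_t|X(t)|$ if $R=\infty$. By \eqref{A}, both models satisfy \eqref{eq:proper}.

\begin{lemma}\label{lem:sup}
The radii $R$ and $\tilde R$ are both finite or both infinite. Moreover, $\sup_t|F(Z(t))|=\sup_t|F(\tilde Z(t))|$ for every form $F$.
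\end{lemma}

\begin{proof}
Let $F$ have degree $k\ge1$. For $K=2kp+r$ with $0\le r<2k$, put $F_K(z)=F(z)^{2p}|z|^r$. This form has degree $K$ and is nonnegative on the orthant. Put also $\beta_K=\mathcal I(|z|^K)/K!$. These numbers are common to both models, and they are positive because $q$ has unbounded support.

\emph{Case $R<\infty$.} We claim that
\begin{equation}\label{eq:finiteR}
\limsup_{K\to\infty}\big(\mathcal I(F_K)/K!\big)^{1/K}=\sup|F(Z)|^{1/k}.
\end{equation}
For $0<\xi<1$, nonnegativity of the Taylor coefficients gives
\[
G^{(K+d)}(L)(\xi W)^K/K!\le G^{(d)}(L+\xi W).
\]
The right side is bounded if $R>1$, and $\omega$-integrable by \eqref{eq:thin} if $R=1$. So $\mathcal I(F_K)/K!\le C_\xi\,\xi^{-K}\sup F_K(Z)$, which gives the upper bound as $\xi\uparrow1$.

For the lower bound, take a ball $B$ and let $y=\inf_BL\in(0,1)$. Then $\mathcal I(F_K)\ge G^{(K+d)}(y)\,\omega(B)\inf_BF_K(X)$. Since $G$ has nonnegative coefficients, its Taylor series at $y$ has radius exactly $R-y$. The left side of \eqref{eq:finiteR} is therefore at least $\inf_B|F(X)|^{1/k}/(R-y)$. Shrinking $B$ to an arbitrary point proves the claim. In particular, $\limsup\beta_K^{1/K}>0$.

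\emph{Case $R=\infty$.} Now $\sum_K\beta_K\lambda^K=\int G^{(d)}(L+\lambda|X|)\,\dd\omega<\infty$ for every $\lambda>0$. So $\beta_K^{1/K}\to0$, which proves the first assertion. For each integer $n\ge1$, choose $K_n$ maximizing $\beta_Kn^K$ over $K\ge n$. We use the same sequence in both models, and all limits below are along $K=K_n$. By construction, $\beta_{K+i}\le n^{-i}\beta_K$ for all $i\ge0$.

Here $W$ is constant. Let $D_K(y)=G^{(K+d)}(y)W^K/K!$. Since $|Z|\le1$, we have $\beta_K\le D_K(1)$. Taylor expansion gives, for large $n$,
\[
\int D_K(L+4|Z|)\,|Z|^K\dd\omega=\sum_{i\ge0}\binom{K+i}{i}\Big(\frac4W\Big)^i\beta_{K+i}\le\Big(1-\frac4{nW}\Big)^{-K-1}\beta_K=e^{o(K)}\beta_K .
\]
Restrict the integral to the nonempty open set $\{|Z|>1-\delta\}$, with $\delta<1/2$ arbitrary. We obtain $D_K(2)\le e^{o(K)}\beta_K$. Thus $\log D_K(1)$ and $\log D_K(2)$ both equal $\log\beta_K+o(K)$. As $\log D_K(y)$ is increasing and convex in $\log y$, the same holds for $\log D_K(y)$ at each fixed $y\in(0,1]$.

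For any ball $B$ and $y=\inf_BL$,
\[
D_K(y)\,\omega(B)\inf_BF_K(Z)\le\mathcal I(F_K)/K!\le D_K(1)\sup F_K(Z).
\]
Consequently $\big(\mathcal I(F_K)/(K!\beta_K)\big)^{1/K}\to\sup|F(Z)|^{1/k}$. In both cases, the supremum is determined by $\mathcal I$.
\end{proof}

To apply Lemma~\ref{lem:rigid}, we need maximizers outside $\Sigma=\{\phi=0\}$, where $\phi=\det\nabla^2f$. Recall that $\phi\not\equiv0$. The next lemma is an instance of the principle, familiar from pluripotential theory, that polynomials can be made superexponentially small on an analytic hypersurface.

\begin{lemma}\label{lem:peak}
There is a form $Q$ with $\sup_\Sigma|Q(Z)|<\sup_{\R^d}|Q(Z)|$, where $\sup_\emptyset=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cone}, we can select a vector $Y$ of $d+1$ coordinates of $Z$ such that $(\lambda,t)\mapsto\lambda Y(t)$ is a local diffeomorphism at some point $(1/2,t_*)$. For a closed ball $B$ around $t_*$, the set $\{\lambda Y(t):0\le\lambda\le1,\ t\in B\}$ then contains a cube. The sum of the absolute coefficients of a polynomial of degree $k\ge1$ is at most $C^k$ times its supremum on this cube. This is the Bernstein--Walsh inequality in each variable, followed by Cauchy's estimates.

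Let $F$ be a form of degree $k\ge1$ in $d+1$ variables whose absolute coefficients sum to one. Define $Q(Z)=F(Y)\prod_aZ_a^k$. Then $\max_B|Q(Z)|\ge\delta^k$, with $\delta>0$ independent of $F$ and $k$. By \eqref{eq:proper}, $|Q(Z)|\le(\delta/2)^k$ outside a compact set $\mathcal C$, which is also independent of $F$ and $k$. It remains to choose $F$ so that the same bound holds on $\Sigma\cap\mathcal C$.

We use Weierstrass division with bounds \citep[Theorem~6.1.1]{hormander}. Around each point of $\Sigma$, in suitable affine coordinates $(t^{\circ},t_d)$ centred there, it provides a small complex polydisc $D$ and an integer $p$ such that every bounded holomorphic function $w$ on $D$ can be written as
\[
w=\phi\,w^*+\sum_{i<p}w_i(t^{\circ})\,t_d^i .
\]
Here $w^*$ and the $w_i$ are holomorphic, the $w_i$ depend linearly on $w$, and $\sup|w_i|\le C\sup_D|w|$. We may take $Y$ holomorphic and bounded on $D$. Cover $\Sigma\cap\mathcal C$ by finitely many of these polydiscs with halved radii.

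Fix an integer $A$. In each polydisc take $w=F(Y)$, and require all Taylor coefficients of order less than $Ak$ of every $w_i$ to vanish. These are at most $C(Ak)^{d-1}$ real linear conditions on $F$. The forms of degree $k$ make up a space of dimension at least $k^d/d!$, so for large $k$ there is a nonzero solution. Normalize it as above. The Schwarz lemma gives $|F(Y)|\le C^k2^{-Ak}$ on $\Sigma\cap\mathcal C$, with $C$ independent of $A$ and $k$. Taking $A$ large enough completes the proof.
\end{proof}

With $Q$ from Lemma~\ref{lem:peak}, define
\[
h(\alpha)=\sup_t\Big\{\log|Q(Z(t))|+\sum_{a\in\mathcal A}\alpha_a\log Z_a(t)\Big\},\qquad\alpha\in(0,\infty)^{\mathcal A},
\]
and define $\tilde h$ from $\tilde Z$ and the same $Q$. Both functions are finite and convex. They agree at rational $\alpha$, by Lemma~\ref{lem:sup} applied to $Q(z)^nz^{n\alpha}$ with $n\alpha$ integral. Hence they agree everywhere. By \eqref{eq:proper}, both suprema are attained.

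At almost every $\alpha$, the function $h$ is differentiable. Maximizers $t$ and $t'$ of the two problems then satisfy
\[
\log Z(t)=\nabla h(\alpha)=\log\tilde Z(t'),
\]
since both outer vectors are subgradients. By Lemma~\ref{lem:peak}, $t\notin\Sigma$ when $\alpha$ is small. So for almost every small $\alpha$ there is a maximizer in
\[
E=\{t\notin\Sigma:\ Q(Z(t))\ne0,\ Z(t)\in\tilde Z(\R^d)\}.
\]

We claim that $E$ is non-null. A maximizer satisfies
\[
\nabla\log|Q(Z)|+\sum_a\alpha_a\nabla\log Z_a=0 .
\]
Off $\Sigma$, the vectors $\nabla\log Z_{e_j}$ form a basis of $\R^d$. This equation therefore expresses the $d$ singleton exponents as a smooth function $\Xi(t,\alpha')$ of $t$ and the vector $\alpha'$ of pair exponents. The map $(t,\alpha')\mapsto(\Xi(t,\alpha'),\alpha')$ is smooth and acts between spaces of equal dimension. If $E$ were null, the image of $\{(t,\alpha'):t\in E\}$ would be null. But this image contains almost every small $\alpha$, which proves the claim.

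The two models have the same $\eps$. By \eqref{eq:Z}, the equality $Z(t)=\tilde Z(t')$ thus matches both gradients and Hessians. Lemma~\ref{lem:rigid} shows that $f-\tilde f(\cdot+b)$ is constant for some $b$. Hence $L=c_1\tilde L(\cdot+b)+c_2$ for constants $c_1,c_2$. Sending all coordinates to $+\infty$, and then to $-\infty$, gives $c_2=0$ and $c_1=1$. By uniqueness of Laplace transforms, $\tilde H$ is a rescaling of $H$.

\subsection{Proof of Theorem \ref{thm:main}(ii): the law of the number of components}

We may now assume $\tilde H=H$ and use samples from a single group. If $\min(R,\tilde R)=1$, we choose a group whose weights have finite mean, as \eqref{A} allows. Thus $d=1$, $X=(x_1,x_2)$ and $\int x_1\,\dd t=\int x_2\,\dd t=1$. Put $\Delta=G-\tilde G$. By \eqref{eq:logpeppf},
\begin{equation}\label{eq:orth}
\int\Delta^{(K)}(L)\,F(X)\,\dd t=0\qquad\text{for every form $F$ of degree }K\ge1 .
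\end{equation}
We must show that $\Delta=0$. Its coefficients may have both signs, so the argument of Lemma~\ref{lem:sup} is not available. We need two further lemmas. In the first, $W$ is any of the functions of Section~\ref{sec:log}.

\begin{lemma}\label{lem:exposed}
Assume $\E[S]<\infty$ if $W$ is critical. There are a point $t_0$, a linear form $\ell_0$ with positive coefficients and $\delta\in(0,1)$ such that $X(t_0)$ and $X'(t_0)$ are linearly independent and
\[
\ell_0(Z(t_0))=1,\qquad1-\ell_0(Z(t))\ge\delta\min\{1,(t-t_0)^2\}\quad\text{for all }t .
\]
\end{lemma}

\begin{proof}
Write $v=Z_1$. For $s\in(0,1)$, let $\Phi_s=sZ_1+Z_2$. By \eqref{eq:Z}, $\Phi_s=p_s(v)-v'$, where $p_s(y)=(1+s)y-\eps y^2$. Since $v\to0$ at $+\infty$, each $y\in(0,\sup v)$ is taken by $v$ a last time, and $v'\le0$ there. Therefore
\begin{equation}\label{eq:parabola}
\sup\Phi_s\ge p_s(y),\qquad0<y<\sup v .
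\end{equation}
The function $\Phi_s$ tends to zero at both ends, except in the critical case, where $Z\to(1,0)$ and $\Phi_s\to s$ at $-\infty$. In that case, \eqref{eq:parabola} with $y=(1+s)/2$ gives $\sup\Phi_s\ge(1+s)^2/4>s$. So $\Phi_s$ always attains its maximum, and the maximum exceeds both limits.

Suppose that a maximizer $t$ has $v'(t)=0$. If $v(t)=\sup v$, then $v(t+r)=v(t)-cr^{2k}+O(r^{2k+1})$ for some $c>0$ and $k\ge1$. This gives $\Phi_s(t+r)-\Phi_s(t)=2kcr^{2k-1}+O(r^{2k})>0$ for small $r>0$, which is impossible. So $v(t)<\sup v$, and \eqref{eq:parabola} forces $p_s'(v(t))=0$, that is, $1+s=2\eps v(t)$. Since $v'$ has countably many zeros, this occurs for only countably many $s$.

For all other $s$, every maximizer satisfies $v'(t)\ne0$ and $s=\sigma(t)$, where $\sigma=-Z_2'/v'$. Moreover, $\Phi_s''(t)=-v'(t)\sigma'(t)$. Let $\mathcal N$ be the set of points with $v'(t)\ne0$ at which $X$ and $X'$ are dependent, or at which $Z(t)=Z(t')$ for some $t'\ne t$. Points of the first kind form a null set by Lemma~\ref{lem:cone}. So do those of the second kind, for otherwise Lemma~\ref{lem:rigid} with $\tilde f=f$ would make $v$ periodic. Thus $\sigma(\mathcal N)$ is null.

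Choose $s$ outside the countable exceptional set, outside $\sigma(\mathcal N)$ and outside the null set of critical values of $\sigma$. Require also that the convex function $s\mapsto\max\Phi_s$ be differentiable at $s$. Then all maximizers share the value of $Z_1$, and hence of $Z$. As they lie outside $\mathcal N$, there is a unique maximizer $t_0$, and $\Phi_s''(t_0)<0$. Take $\ell_0(z)=(sz_1+z_2)/\Phi_s(t_0)$.
\end{proof}

Given such a point $t_0$, let $\ell_1,\ell_2$ be the linear forms dual to the basis $X(t_0),X'(t_0)$. Then
\begin{equation}\label{eq:dual}
\ell_1(X(t))=1+O((t-t_0)^2),\qquad\ell_2(X(t))=t-t_0+O((t-t_0)^2).
\end{equation}

\begin{lemma}\label{lem:local}
Let $N$ be a compact interval centred at $t_0$. Let $Q$ be a quadratic form with $Q(X(t_0))=1$ and $0\le Q(X(t))\le e^{-\delta(t-t_0)^2}$ on $N$, for some $\delta>0$. For $K-i=2p+r\ge0$ with $r\in\{0,1\}$, put $F_{K,i}=Q^p\ell_1^r\ell_2^i$. Suppose that, for $K$ in an infinite set, smooth functions $h_K$ satisfy
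\[
|h_K|\le1=h_K(t_0),\qquad|h_K'(t)|\le CK|t-t_0|\quad\text{on }N .
\]
Then, for some $i\ge0$, the quantity $K^{(i+1)/2}\int_Nh_KF_{K,i}(X)\,\dd t$ does not tend to zero.
\end{lemma}

\begin{proof}
Substitute $t=t_0+y/\sqrt K$. The rescaled $h_K$ have derivatives at most $C|y|$ in absolute value. By Arzel\`a--Ascoli, a subsequence converges locally uniformly to a bounded continuous function $h$ with $h(0)=1$. Write $Q(X(t))=1-\gamma(t-t_0)^2+O(|t-t_0|^3)$, where $\gamma\ge\delta$. Then $K^{i/2}F_{K,i}(X)\to y^ie^{-\gamma y^2/2}$, with the bound $C_i|y|^ie^{-\delta y^2/4}$ for large $K$. If the assertion failed, $\int h(y)y^ie^{-\gamma y^2/2}\dd y$ would vanish for every $i$. Completeness of the Hermite polynomials would give $h=0$, a contradiction.
\end{proof}

Let $J=(c_-,c_+)$ be the largest open interval containing $(-1,1)$ to which $\Delta$ extends real-analytically. If $c_+=1$, then $\min(R,\tilde R)=1$, and so $\E[S]<\infty$.

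\paragraph{Step 1: moving the argument of $\Delta$.}
Fix a compact set $I\subset J$ and $\delta\in(0,1)$. There are a constant $C$ and an integrable function $w$ such that, for all $K\ge1$,
\begin{equation}\label{eq:bound}
|\Delta^{(K)}(y)|\,|X(t)|^K\le C^KK!\,w(t)\qquad\text{if }y\in I\text{ or }0\le y\le1-\delta(1-L(t)).
\end{equation}
For $y\in I$, this follows from Cauchy's estimates, since $|X|$ is bounded and integrable. In the second case, put $\bar G=G+\tilde G$. Nonnegativity of its coefficients gives
\[
|\Delta^{(K)}(y)|\le(K-1)!\,\big(\delta(1-L)/2\big)^{1-K}\,\bar G'\big(1-\delta(1-L)/2\big).
\]
Now use $|X|\le2(1-L)$ for $K-1$ of the factors, and \eqref{eq:thin} for the last one.

Let $g=L+\lambda(X)$ with $\lambda$ a linear form. Call $g$ \emph{admissible} if either $c_+>1$ and $g$ takes values in a compact subset of $J$, or $0\le g\le1-\delta(1-L)$ for some $\delta\in(0,1)$. We claim that, for admissible $g$,
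\begin{equation}\label{eq:orth2}
\int\Delta^{(K)}(g)\,F(X)\,\dd t=0\qquad\text{for every form $F$ of degree }K\ge1 .
\end{equation}
Indeed, the condition defining admissibility holds uniformly for $L+s\lambda(X)$, $0\le s\le1$. By \eqref{eq:bound}, the function $s\mapsto\int\Delta^{(K)}(L+s\lambda(X))F(X)\,\dd t$ is smooth on $[0,1]$, with $i$th derivative bounded by $C^{K+i}(K+i)!$. It is therefore analytic. All its derivatives vanish at $0$, by \eqref{eq:orth} applied to the forms $F\lambda^i$. This proves \eqref{eq:orth2}.

\paragraph{Step 2: $J=\R$.}
Suppose that $c$ is a finite endpoint of $J$. We treat $c_+$ first, so that $c_+=\infty$ is known when $c=c_-$. Let $\eps$ be the sign of $c$, and apply Lemma~\ref{lem:exposed} with $W=\eps(c-L)$. By \eqref{eq:dual}, the form $Q=\ell_1^2-A\ell_2^2$ meets the requirements of Lemma~\ref{lem:local} for large $A$ and a small interval $N$. Fix these.

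For $y\in J$ with $|y-c|\le\eta$, where $\eta\in(0,1)$ is small, set
\[
g_y=L+\eps\big(\ell_0-|y-c|\,\ell_1\big)(X).
\]
Then
\begin{align*}
\eps(y-g_y)&=W\big(1-\ell_0(Z)\big)+|y-c|\big(\ell_1(X)-1\big),\\
\eps(c-g_y)&=W\big(1-\ell_0(Z)+|y-c|\,\ell_1(Z)\big).
\end{align*}
By Lemma~\ref{lem:exposed}, \eqref{eq:dual} and the boundedness of $Z$, we can fix $\eta$ and $\delta'\in(0,1)$ so that the following hold uniformly in $y$:
\begin{itemize}
\item[(a)] $\eps(g_y-L)\ge0$ on $\R$, because $\ell_0$ has positive coefficients;
\item[(b)] $g_y(t_0)=y$, and on $N$ we have $\eps(y-g_y)\ge0$ and $|g_y'(t)|\le C|t-t_0|$;
\item[(c)] $\eps(c-g_y)\ge\delta'W$ off $N$.
\end{itemize}
Hence every $g_y$ is admissible, by the second alternative if $c=1$ and by the first otherwise. By (a), (c) and \eqref{eq:bound}, there is a constant $C_1$, independent of $y$, $K$ and $i$, with
\begin{equation}\label{eq:tail}
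\int_{\R\setminus N}\big|\Delta^{(K)}(g_y)F_{K,i}(X)\big|\,\dd t\le C_1^KK! .
\end{equation}

Take $c'\in J$ with $\rho=|c-c'|<\eta$. Let $I=[0,c']$ if $\eps=1$, and $I=[c',1]$ if $\eps=-1$. The points of $I$ at distance at least $\eta$ from $c$ form a compact subset of $J$ that does not depend on $c'$. Enlarge $C_1$ so that $|\Delta^{(K)}|\le C_1^KK!$ there for $K\ge1$. Now fix $c'$ with $2\rho C_1<1$.

Put $A_K=\max_I|\Delta^{(K)}|/K!$. Since $\Delta$ does not extend past $c$, its Taylor series at $c'$ has radius at most $\rho$. So $\limsup A_K^{1/K}\ge1/\rho$. Also $A_K\le C_2^K$ for some $C_2\ge1/\rho$. It follows that, for infinitely many $K$,
\[
A_K\ge(2\rho)^{-K}\qquad\text{and}\qquad A_{K+1}\le2C_2A_K .
\]
To see this, start from an arbitrarily large $K$ with the first property, and increase $K$ while the second fails. The first property is preserved, and the bound $A_K\le C_2^K$ forces the process to stop.

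For these $K$, the maximum defining $A_K$ is attained at a point $y_K\in I$ within $\eta$ of $c$. Set
\[
h_K=\Delta^{(K)}(g_{y_K})\big/\Delta^{(K)}(y_K).
\]
By (a) and (b), $g_{y_K}(N)\subset I$, and $h_K$ satisfies the hypotheses of Lemma~\ref{lem:local}. On the other hand, \eqref{eq:orth2} and \eqref{eq:tail} give $|\int_Nh_KF_{K,i}(X)\,\dd t|\le(2\rho C_1)^K$ for every $i$. This contradicts that lemma.

\paragraph{Step 3: $\Delta=0$.}
Apply Lemma~\ref{lem:exposed} with $W=1$. In this case $\ell_1=\ell_0$, so $0<\ell_1(X)\le1$. The function
\[
g_0=L-L(t_0)\,\ell_1(X)-L'(t_0)\,\ell_2(X)
\]
is bounded, and $g_0(t_0)=g_0'(t_0)=0$. Hence $|g_0|\le B(1-\ell_1(X))$ for some $B>0$. For $y\in I=[-B,B]$, the function $g_y=g_0+y\,\ell_1(X)$ therefore maps $\R$ into $I$. It is admissible by Step~2, and it satisfies $g_y(t_0)=y$ and $g_y'(t_0)=0$.

Suppose that $\Delta$ is not a polynomial. Then $A_K=\max_I|\Delta^{(K)}|/K!$ is positive for all $K$ and grows at most exponentially. So $A_{K+1}\le CA_K$ for infinitely many $K$. For these $K$, let $y_K\in I$ attain the maximum and define $h_K$ as in Step~2. The hypotheses of Lemma~\ref{lem:local} hold with $Q=\ell_1^2$ and $N=[t_0-1,t_0+1]$. Off $N$, we have $|h_K|\le1$ and $\ell_1(X)\le1-\delta$. Since $|X|$ is integrable, \eqref{eq:orth2} gives $|\int_Nh_KF_{K,i}(X)\,\dd t|\le C_i(1-\delta)^K$ for every $i$. This again contradicts Lemma~\ref{lem:local}.

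Thus $\Delta$ is a polynomial. If its degree were $K\ge1$, then \eqref{eq:orth} would give $\int x_1^K\,\dd t=0$, which is false. So $\Delta$ is constant, and $\Delta(0)=0$ yields $\tilde q=q$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

(i) We use the spectral gap construction that is classical in the recovery of a distribution from differences; see \citet{klr} and, for triple correlations, \citet{jaming}. Let $M\le m_0$ and put $N=m_0+2$. Give $\log S^{(1)}$ one of the two densities
\[
\frac{1-\cos x}{\pi x^2}\,(1\pm\cos Nx).
\]
Their characteristic functions are $\chi(\xi)\pm\frac12\{\chi(\xi-N)+\chi(\xi+N)\}$, where $\chi(\xi)=(1-|\xi|)_+$. These agree near zero but are not equal, so the two laws are not translates of each other.

For $m\le m_0$, the joint law of the differences of $m$ independent copies is determined by the products of the characteristic function at points with $\xi_1+\dots+\xi_m=0$. Such a product vanishes unless $|\xi_i-k_iN|<1$ for some $k_i\in\{-1,0,1\}$ and every $i$. In that case $N|\sum_ik_i|<m$, so $\sum_ik_i=0$. The number of nonzero $k_i$ is then even, and the sign $\pm$ cancels. Thus the normalized weights of group~1 have the same law under both choices. Give the other groups independent weights with any fixed density.

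(ii) Let $p_{m,n}$ be the probability under $H$ that $n$ observations are distinct, given $M=m$. Then $p_{m,n}=0$ for $m<n$, $p_{n,n}>0$ and $p_{m,1}=1$. Put $r_n=\min(p_{n,n},\tilde p_{n,n})$, and define $\pi_1=1$ and $\pi_{n+1}=r_{n+1}\pi_n/(4n)$. Then $\sum_{m>n}\pi_m/r_m\le\pi_n/3$. Consider the map
\[
(\mathcal Tq)(n)=\frac1{p_{n,n}}\Big(\pi_n-\sum_{m>n}q(m)\,p_{m,n}\Big)
\]
on the set of sequences with $0\le q(n)\le\pi_n/p_{n,n}$. It sends this set into its strictly positive elements. It is also a contraction, with constant $1/3$, for the norm $\sup_n|q(n)|p_{n,n}/\pi_n$. Its fixed point satisfies $\sum_mq(m)p_{m,n}=\pi_n$ for all $n$. The case $n=1$ shows that $q$ is a probability distribution. The bound $q(n)\le1/(n-1)!$ gives all exponential moments. The same construction for $\tilde H$ produces $\tilde q$ with the same $\pi_n$. \qed

\subsection{Proof of Theorem \ref{thm:crv}}

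The ``if'' part is immediate. For the converse, define $x_a$, $X$ and $\omega$ with $\nu$ in place of $H$, and let $\psi(t)=\int(1-e^{-u\cdot s})\,\nu(\dd s)$. This function is real-analytic and, as in \eqref{eq:X},
\[
\nabla\psi=X_1,\qquad\nabla^2\psi=\diag(X_1)-X_2,\qquad|X|\le2\psi .
\]
The gamma integral for each $T_j^{-n_j}$ and the multivariate Mecke formula give the standard counterpart of \eqref{eq:logpeppf} (see \citealp[Corollary~6]{pitman}, for $d=1$):
\[
\Pi(a_1,\dots,a_K)\prod_j\Gamma(n_j)=\int_{\R^d}e^{-\psi}\prod_kx_{a_k}\,\dd t,\qquad\text{all }n_j\ge1 .
\]
Let $\varrho$ be the image of $e^{-\psi}\omega$ under $X$. By this formula, the singleton--pair probabilities determine all moments of $\varrho$. The same formula for $\nu/2$, with one singleton in each group, gives
\[
\int e^{|z|/4}\,\varrho(\dd z)\le\int e^{-\psi/2}\,\dd\omega\le2^d .
\]
So $\varrho$ is determined by its moments, and $\varrho=\tilde\varrho$. The measure $\tilde\varrho$ is carried by the $\sigma$-compact set $\tilde X(\R^d)$, and $e^{-\psi}\omega$ has a positive density. Hence $X(t)\in\tilde X(\R^d)$ for almost every $t$.

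Along one direction of any line, some $t_j\to-\infty$, and then $0<x_{e_j}\le\int(1-e^{-u_js_j})\,\nu(\dd s)\to0$. Lemmas~\ref{lem:hess} and~\ref{lem:rigid} therefore apply, and $\psi-\tilde\psi(\cdot+b)$ is constant for some $b$. Letting $u\to0$ shows that the constant is zero. A Laplace exponent determines its L\'evy measure, which completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:hmfm}}

The shifted Poisson law has unbounded support and satisfies \eqref{A}, so part (i) follows from Theorem~\ref{thm:main}(ii). In part (ii), that theorem determines $\Lambda$, and it determines $H$ up to rescaling. For $l\ne j$, the density of $S^{(j)}/S^{(l)}=Y_j/Y_l$ is asymptotic to a constant times $x^{\gamma_j-1}$ at zero. Rescaling preserves this exponent, so each $\gamma_j$ is determined. Finally, the characteristic function $\Gamma(\gamma_1+i\xi)/\Gamma(\gamma_1)$ of $\log Y_1$ has no zeros. The law of $\log S^{(1)}$ up to translation therefore determines that of $\log\zeta$ up to translation. \qed

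\end{document}
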